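# The Competitive Ratio of the Maximum Adjusted Penalty Algorithm for Reordering Buffer Management

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the maximum adjusted penalty (MAP) algorithm of Englert and Westermann (ICALP 2005) for reordering buffer management with non-uniform costs has competitive ratio $\Theta\left(\frac{\log k}{\log\log\log k}\right)$, where $k$ is the buffer size. The ratio was known to lie between $\Omega(\sqrt{\log k/\log\log k})$ and $O(\log k)$. Avigdor-Elgrabli and Rabani (SODA 2010) left open whether their $O\left(\frac{\log k}{\log\log k}\right)$ analysis of a similar algorithm extends to MAP. Our lower bound shows that it does not. However, if all costs are within a factor of $(\log k)^{1-\epsilon}$ of each other, for a fixed $\epsilon>0$, then the ratio of MAP is $\Theta\left(\frac{\log k}{\log\log k}\right)$.

## 1 Introduction

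**Problem statement and motivation.** In reordering buffer management [9], a sequence of colored items passes through a buffer with room for $k$ items. In each step an algorithm outputs one buffered item, and the next input item, if there is one, takes its place. Every maximal run of color $c$ in the output costs $w(c)>0$. The costs are *uniform* if they are all equal. An on-line algorithm does not know the items that have yet to arrive, and its competitive ratio compares its cost with the off-line optimum.

Two basic algorithms for non-uniform costs charge each color for the space it occupies. *Maximum adjusted penalty* (MAP) [8] serves the color whose charge is largest after subtracting its cost. *Threshold or lowest cost* (TLC) [4] serves a color whose charge has reached its cost, and a cheapest color if there is none. Avigdor-Elgrabli and Rabani [4] proved that TLC is $O(\log k/\log\log k)$-competitive, improving on the $O(\log k)$ guarantee for MAP. They left open whether their analysis can be adapted to MAP, and they pointed out that both algorithms might be much better than their guarantees. It was therefore unclear whether the improvement came from the algorithm or only from its analysis.

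**Our contribution.** We determine the competitive ratio of MAP up to constant factors, for any deterministic rule for breaking ties.

1. With non-uniform costs the ratio is $\Theta(\log k/\log\log\log k)$ (Theorems 4.1 and 6.1). The lower bound uses only three distinct costs, all between $1$ and $\log k\cdot\log\log k$.
2. With costs in $[1,\gamma]$, where $1\le\gamma\le(\log k)^{1-\epsilon}$ for a fixed $\epsilon>0$, the ratio is $\Theta(\log k/\log\log k)$ (Theorems 4.1 and 7.1). This includes uniform costs.

Thus MAP is asymptotically better than its known guarantee and asymptotically worse than TLC. The separation sets in when the spread of the costs reaches $(\log k)^{1\pm o(1)}$. We do not determine the exact dependence on the spread inside this window. We also show that the analysis of TLC is tight already for uniform costs, if the ties that TLC leaves unspecified are broken in the worst way (Proposition 5.1).

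The triple logarithm comes from a conservation law. MAP can charge a cheap color far more than its cost, which TLC never does. However, the total overcharge is at most the total shortfall of the colors that are served before their charge reaches their cost. We bound this shortfall by $O(\log k/\log\log k)$ times the optimum and feed the bound into a second application of the same argument. The matching input creates shortfall and overcharge in separate periods, and uses long-lived colors to carry charge between them.

**Previous work.** Räcke, Sohler, and Westermann [9] introduced the problem and gave an $O(\log^2k)$-competitive algorithm for uniform costs. MAP generalizes their algorithm. Englert, Röglin, and Westermann [7] gave evidence suggesting that its ratio might be constant. This was ruled out by Adamaszek, Czumaj, Englert, and Räcke [2], who proved an $\Omega(\sqrt{\log k/\log\log k})$ lower bound for all deterministic algorithms. To our knowledge, this bound and the $O(\log k)$ bound of [8] were the best known for MAP, even with uniform costs.

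Other algorithms do better in restricted settings. For uniform costs, there is a deterministic $O(\sqrt{\log k})$-competitive algorithm [2] and a randomized $O(\log\log k)$-competitive algorithm [5]. Randomized algorithms for non-uniform costs are studied in [3].

Several of our ingredients have earlier sources. The two geometric sequences in Lemma 4.1 come from the dual fitting argument of [4]. We restate that argument as an inequality that holds separately at each color change. Colors that return in geometrically growing quantities are the extremal case of that argument, and related constructions appear in [1, 2]. Fact 3.3 is in the spirit of the analysis of greedy cup emptying [6].

## 2 Preliminaries

Logarithms are in base 2 unless a base is given, $k$ is sufficiently large, and $a^+=\max\{a,0\}$. Output steps are numbered from 1. The item output in step $t$ must be among the first $t+k-1$ input items, and this is the only constraint on the output. We may therefore assume that every solution outputs the items of each color in their input order.

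The cost of MAP is $C_{\rm MAP}$. We fix an optimal solution OPT, whose cost is $C_{\rm OPT}\ge\sum_cw(c)$. Maximal monochromatic stretches of the output are called *runs* for OPT and *blocks* for the on-line algorithm. For a block $B$, $w(B)$ is the cost of its color. Functions of blocks extend to sets of blocks by summation.

## 3 The MAP Algorithm

MAP outputs items of its active color for as long as the buffer contains one. In the first step, and whenever there is no such item, it makes a *decision*. For this purpose it keeps a penalty $P_c$ for each color, initially 0. Let $n_c$ be the number of buffered items of color $c$. MAP activates a buffered color $y$ with maximum *score*
$$P_y-k\,w(y),$$
and then adds $n_c\,w(y)$ to every $P_c$. When the *service* of $y$ ends, that is, when the buffer has no item of color $y$, the penalty $P_y$ is reset to 0.

Let $T$ be the set of steps in which MAP makes a decision with $k$ items in the buffer. Let $B_t$ be the block that starts in step $t\in T$, and put $A=\sum_{t\in T}w(B_t)$. At the remaining decisions the input is exhausted, so they choose each color at most once. Hence
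$$C_{\rm MAP}\le A+C_{\rm OPT}.\tag{1}$$

At a decision, all buffered items of a color belong to the next block of that color. Let $n_B(t)$ be the number of items of block $B$ in the buffer at decision $t$. Define
$$p_B(t)=\sum_{t'\in T,\ t'<t}w(B_{t'})\frac{n_B(t')}{k},$$
and let $p_B$ be the same sum over all of $T$. Then $\sum_Bp_B=A$. Among the blocks with $n_B(t)>0$, the block $B_t$ maximizes $p_B(t)-w(B)$.

The *deficit* of decision $t\in T$ is $d_t=(w(B_t)-p_{B_t}(t))^+$. Put $D=\sum_{t\in T}d_t$.

**FACT 3.1.** *For every block $B$, $\ \sum_{t\in T}d_t\,n_B(t)/k\le w(B)$.*

*Proof.* Suppose that $d_t>0$ and $n_B(t)>0$. By the choice of $B_t$, we have $w(B)-p_B(t)\ge d_t\ge d_tn_B(t)/k$. Decision $t$ raises $p_B(\cdot)$ by $w(B_t)n_B(t)/k\ge d_tn_B(t)/k$. So it raises $\min\{p_B(\cdot),w(B)\}$ by at least $d_tn_B(t)/k$. This minimum starts at 0, never decreases, and never exceeds $w(B)$. ∎

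**FACT 3.2.** $\sum_B(p_B-w(B))^+\le D$.

*Proof.* The left side equals $A-\sum_B\min\{p_B,w(B)\}$. For $t\in T$, the block $B_t$ contributes at least $w(B_t)-d_t$ to the last sum. ∎

**FACT 3.3.** *If all costs are at most $\gamma$, then for every $z>0$,*
$$\sum_B(p_B-w(B)-z-\gamma)^+\le\gamma D/z.$$

*Proof.* Call $t\in T$ *high* if $p_{B_t}(t)-w(B_t)>z$. By Fact 3.2, at most $D/z$ decisions are high. Consider $\sum_B(p_B(t)-w(B)-z-\gamma)^+$, which is initially 0. A high decision raises it by at most $w(B_t)\le\gamma$. At any other decision, every buffered block has $p_B(t)-w(B)\le z$ and gains at most $\gamma$, so the sum does not change. ∎

## 4 Competitive Analysis

The next lemma does not depend on the rule for choosing the active color.

**LEMMA 4.1.** *For every $\beta\ge2$ there are sets of blocks $X$ and $H$ with $w(X)\le C_{\rm OPT}$ and $w(H)\le(3+2\log_\beta k)\,C_{\rm OPT}$, such that for every $t\in T$,*
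$$k\le n_H(t)+\beta\,n_X(t).\tag{2}$$

*Proof.* Let $a(i)$ and $o(i)$ be the steps in which MAP and OPT output item $i$. Let $X$ be the set of blocks that contain the last item of some run. Then $w(X)\le C_{\rm OPT}$.

Suppose that $o(i)\le a(i)$ and that $i$ is not last in its run. The next item $i'$ of the run has arrived by step $o(i)+1\le a(i)+1$, so MAP outputs it right after $i$, and $o(i')\le a(i')$. By induction, the block of $i$ is in $X$. Consequently, every item $i$ of a block outside $X$ satisfies $a(i)<o(i)$. Such a block also lies inside a single run, since none of its items ends a run.

Call an item *pending* at $t$ if $a(i)<t\le o(i)$. Both solutions output $t-1$ items before step $t$. So the number of pending items equals the number of items with $o(i)<t\le a(i)$. The latter items are in MAP's buffer and belong to blocks of $X$. Thus at most $n_X(t)$ items are pending at $t$.

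Fix a run $R$ of color $c$. Let $B^1,\dots,B^q$ be the blocks outside $X$ that lie in $R$, in order. They are consecutive blocks of color $c$. Let $\nu_j\in[1,k]$ be the number of items of $B^j$ in the buffer when its service starts, and put
$$\mu_j=\min\Big\{\sum_{l<j}\nu_l,\ \sum_{l>j}\nu_l\Big\}.$$
We claim that if $n_{B^j}(t)>0$, then at least $\mu_j$ items of color $c$ are pending at $t$. Note that MAP has output all items of color $c$ that precede $B^j$ before step $t$.

If $R$ starts in step $t$ or later, then all items of $B^1,\dots,B^{j-1}$ are pending, and the claim holds.

Suppose that $R$ starts before step $t$. Let $f_l$ be the first item of $B^l$, and put $\delta_l=o(f_l)-a(f_l)>0$. The items that OPT outputs in steps $t,\dots,o(f_j)-1$ belong to $R$ and precede $f_j$, so they are pending. There are at least $\delta_j$ of them, because $t\le a(f_j)$.

The difference $\delta_l-\delta_{l+1}$ is the number of steps that MAP spends between $B^l$ and $B^{l+1}$. At the start of these steps its buffer has no item of color $c$, and at most one item arrives per step. Hence $\delta_l-\delta_{l+1}\ge\nu_{l+1}$. Summing gives $\delta_j\ge\sum_{l>j}\nu_l$, which proves the claim.

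Let $H$ consist of $X$ and, for every run, the blocks $B^j$ with $\nu_j>\beta\mu_j$. Along the indices with $\nu_j>\beta\sum_{l<j}\nu_l$, the values $\nu_j$ grow by factors larger than $\beta$. So a run has at most $1+\log_\beta k$ such indices. The same holds for the indices with $\nu_j>\beta\sum_{l>j}\nu_l$. This gives the bound on $w(H)$.

Finally, a buffered block $B^j\notin H$ has $n_{B^j}(t)\le\nu_j\le\beta\mu_j$, which is at most $\beta$ times the number of pending items of its color. Buffered blocks have distinct colors, so $k-n_H(t)\le\beta\,n_X(t)$. ∎

We use (2) twice, weighting the decisions first by their deficits and then by their costs.

**LEMMA 4.2.** $D=O\left(\frac{\log k}{\log\log k}\right)C_{\rm OPT}$.

*Proof.* Multiply (2) by $d_t/k$ and sum over $T$. By Fact 3.1,
$$D\le w(H)+\beta\,w(X)\le(3+2\log_\beta k+\beta)\,C_{\rm OPT}.$$
Take $\beta=\sqrt{\log k}$. ∎

**THEOREM 4.1.** *MAP is $O\left(\frac{\log k}{\log\log\log k}\right)$-competitive. For every fixed $\epsilon>0$, it is $O\left(\frac{\log k}{\log\log k}\right)$-competitive on inputs with costs in $[1,(\log k)^{1-\epsilon}]$.*

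*Proof.* By (1), it suffices to bound $A$. Multiplying (2) by $w(B_t)/k$ and summing over $T$ gives $A\le p_H+\beta\,p_X$. By Fact 3.2, $p_H\le w(H)+D$ and $p_X\le w(X)+D$. Therefore
$$A\le(3+2\log_\beta k+\beta)\,C_{\rm OPT}+(1+\beta)D.$$
For $\beta=\sqrt{\log\log k}$, Lemma 4.2 bounds the last term by $O(\log k/\sqrt{\log\log k})\,C_{\rm OPT}$. The first statement follows.

If the costs lie in $[1,\gamma]$, then $|X|\le w(X)\le C_{\rm OPT}$. Fact 3.3 with $z=\beta\gamma$ gives $p_X\le(1+\gamma+\beta\gamma)C_{\rm OPT}+D/\beta$. Hence
$$A\le(3+2\log_\beta k+2\beta^2\gamma)\,C_{\rm OPT}+2D.$$
For $\gamma=(\log k)^{1-\epsilon}$, take $\beta=(\log k)^{\epsilon/3}$ and apply Lemma 4.2. ∎

## 5 Tools for the Lower Bounds

For the rest of the paper, put
$$m=\left\lfloor\frac{\log k}{40\log\log k}\right\rfloor,\qquad x=\left\lfloor\frac{\log\log k}{\log\log\log k}\right\rfloor,\qquad Z=\lceil k^{1/20}\rceil.$$
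Since $4m\le\log k$ and $4x^2\le(\log\log k)^2$, we have
$$(4m)^m\le Z\qquad\text{and}\qquad(4x^2)^{xm}\le Z.\tag{3}$$
We often use that $Z$ exceeds any fixed power of $\log k$.

Our inputs are concatenations of monochromatic *pieces*. When a piece arrives, an earlier piece is called *open* if its color occurs again after the arriving piece.

**LEMMA 5.1.** *If the open pieces always contain fewer than $k$ items in total, then $C_{\rm OPT}=\sum_cw(c)$.*

*Proof.* Output each color in one run, ordering the colors by their last pieces. Consider an item of color $c$. The items that precede it in the input and follow it in the output are all open when the last piece of $c$ arrives. So its input position exceeds its output position by at most $k-1$, and the output is feasible. ∎

**Ladders.** Let $b\ge2$ and $L\ge h$ be positive integers, and put $L_j=Lb^{h-j}$ for $j=1,\dots,h$. An *$(h,b,L)$-ladder* is a family of pieces $(j,r)$ of equal cost, with *class* $j\in\{1,\dots,h\}$ and $r\ge1$. Each will be a block of the on-line algorithm, so we call them blocks. They satisfy the following conditions.

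- Block $(j,r)$ has *entry round* $r-L_j$ and *due round* $r$. The blocks appear in the input in order of entry round. The ladder has *length* $Q$ if all entry rounds are at most $Q$.
- The color of $(j,r)$ is the number $r+\sum_{i>j}(L_i+1)$. Colors of a ladder are not used outside it.
- The size of $(j,r)$ depends only on $j$ and $r\bmod L_j$. The *volume* $S$ is the total size of the blocks with $r\le L_j$. Every block of class $j$ has size $(1\pm O(1/Z))\,S/(hL_j)$.

Thus a color climbs through the classes, and its blocks grow by a factor of about $b$ each time.

**LEMMA 5.2.** *An $(h,b,L)$-ladder of length $Q$ and volume $S$ has the following properties.*

(a) *It uses at most $Q+3L_1$ colors.*

(b) *The entry round of a block is later than the due round of every earlier block of its color.*

(c) *Its open blocks always contain at most $(1+O(1/Z))\left(1-\frac1h\right)\frac b{b-1}\,S$ items. For $h=m$ and $b=4m$, this is at most $\left(1-\frac1{2m}\right)S$.*

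*Proof.* Every color is a positive integer that is at most $Q+\sum_iL_i+h\le Q+3L_1$, which gives (a).

Put $\sigma_j=\sum_{i>j}(L_i+1)$. For color $c$, class $j$ has due round $c-\sigma_j$, and class $j+1$ has entry round $c-\sigma_j+1$. This gives (b).

For (c), let $q$ be the entry round of the last block of the ladder that has arrived. Blocks of class $h$ are never open. If the class $j$ block of color $c$ is open, then $c-\sigma_j-L_j\le q\le c-L_h$. Since $L_h\ge h$, the number of such $c$ is at most
$$\sigma_j+L_j-L_h+1\le\sum_{i\ge j}L_i\le\frac b{b-1}L_j.$$
Multiply by the block size and sum over $j<h$. ∎

We choose block sizes with the help of the following fact.

**FACT 5.1.** *Let $\theta\ge k/2$, $1\le\ell\le Z^5$, and $|n-\theta/\ell|\le1$. Then $|n\ell-\theta|\le Z^5$ and $n(\ell-1)<\theta-Z^5$.*

*Proof.* The first bound is immediate. The second follows because $n\ge k/(2Z^5)-1>2Z^5$. ∎

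A single ladder already suffices for TLC. With unit costs, TLC keeps a counter for each item. At a color change it serves a color whose counters sum to at least 1, if there is one. Otherwise it serves any buffered color and adds $1/k$ to all counters in the buffer.

**PROPOSITION 5.1.** *With uniform costs and worst-case tie breaking, the competitive ratio of TLC is $\Omega(\log k/\log\log k)$.*

*Proof.* Take an $(m,4m,Z)$-ladder of length $Q$. Obtain its sizes by rounding the numbers $k/(mL_j)$ up or down so that the volume is exactly $k$. The blocks with $r\le L_j$ fill the buffer. In round $r=1,\dots,Q$, serve $(1,r),\dots,(m,r)$ in this order, and let $(j,r+L_j)$ arrive during the service of $(j,r)$.

A class $j$ block waits through at most $mL_j-1$ services. By Fact 5.1 and Lemma 5.2(b), every color has counter sum below 1 at each of these color changes. So this is an execution of TLC, and it costs at least $mQ$. By Lemmas 5.1 and 5.2, $C_{\rm OPT}\le Q+3L_1$. Let $Q$ grow. ∎

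**Generating inputs for MAP.** We measure *time* by cost, so a service of color $c$ lasts $w(c)$ time units. All costs will be integers. A block *enters at time $\tau$* if its items arrive during the service that ends at $\tau$. If it has size $n$ and no other buffered item shares its color, then its penalty at a decision at time $\tau'\ge\tau$ is $n(\tau'-\tau)$.

Each construction prescribes blocks with entry times and *due times*. The difference of these two times is the block's *lifetime*. Suppose that MAP starts to serve $n$ buffered items, and that this service will end at time $\tau$. The next $n$ input items are then the blocks with entry time $\tau$, followed by as many *filler* items as needed.

The filler items take the color of the filler in the buffer. If there is no such filler, or if it is being served, they take a new color, and we call the filler *fresh* at time $\tau$. So at a decision there is at most one filler color, and a fresh filler has penalty 0.

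## 6 The Lower Bound for Non-Uniform Costs

A ladder with ratio $b=4x^2$ can have about $xm$ classes, which is the competitive ratio we aim for. We call this ladder the *engine*. To output each of its colors once, OPT needs about $k/(4x^2)$ more space than the engine takes in MAP's buffer. OPT has this space if MAP wastes about $k/x^2$ positions on cheap fillers.

These fillers absorb much more penalty than their cost, and by Fact 3.2 this must be paid for by deficits. We create the deficits while the engine is absent, using a second ladder, the *pump*. A third ladder, the *battery*, gains penalty at all times but is served only while the engine runs. The pump and the battery have only $m$ classes each, but each accounts for only about a $1/x$ fraction of MAP's cost.

**The timetable.** The three costs are $1$, $u=2(x+1)$, and $W=xmu\le\log k\cdot\log\log k$. Put
$$F=W+u,\qquad Q=mZ^3,\qquad\Delta=QF,\qquad\Gamma=(x+1)m\Delta.$$
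The clock starts at time $-(4m)^{m-1}\Gamma$, with $k$ filler items of cost 1 in the buffer. The time before 0 is the *prelude*. It is followed by $M\ge Z^2$ *cycles* of length $\Gamma$, after which the input ends.

Within a cycle we measure time from its start. The interval $[m\Delta,\Gamma)$ is divided into $Q$ *busy rounds*, each consisting of $xm$ *frames* of length $F$.

*The engine.* Each cycle has its own $((x-1)m,\,4x^2,\,Z)$-ladder of cost $W$, consisting of the blocks with $r\le Q$. Block $(j,r)$ is due at the start of frame $j$ of the cycle's $r$th busy round. Its lifetime is $L_jxmF-W$.

*The battery.* The whole input has one $(m,4m,Q)$-ladder of cost $W$, consisting of the blocks with entry round at most $MQ$. Number the busy rounds consecutively across cycles, continuing periodically past the last cycle. Block $(j,r)$ is due at the start of frame $(x-1)m+j$ of the $r$th busy round. Its lifetime is $(L_j/Q)\Gamma-W=L_j(x+1)mF-W$.

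Engine and battery blocks are called *heavy*. A heavy block with lifetime $\ell$ has size $\lfloor\theta/\ell\rfloor+1$, where $\theta=k(W-u)$. Up to factors $1\pm O(1/Z)$, the volume $S_E$ of the engine is $\frac{x-1}x\cdot\frac\theta F$, and the volume $S_B$ of the battery is $\frac1{x+1}\cdot\frac\theta F$. Since $\theta/F=k\left(1-\frac2{xm+1}\right)$,
$$S_E\le\frac{x-1}x\,k,\qquad\frac k{2(x+1)}\le S_B\le\frac k{x+1},\qquad S_E+S_B\le k-\frac k{x(x+1)}.\tag{4}$$

*The pump.* Each cycle has its own $(m,4m,Z)$-ladder of cost $u$. It consists of the blocks with entry round at most $Q_P=(m-3)\Delta/(mu)$, which is an integer. Block $(j,r)$ is due at time $\Delta+((r-1)m+j-1)u$, and its lifetime is $\ell_j=(mL_j-1)u$.

Define $\theta_P$ by $\sum_jL_j\theta_P/\ell_j=k-S_B$. Obtain the sizes by rounding the numbers $\theta_P/\ell_j$ up or down so that the volume is exactly $k-S_B$. We have $\theta_P\le u(k-S_B)$, and the two sides agree up to a factor $1-O(1/Z)$. So by (4),
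$$\tfrac23ku\le\theta_P\le k(u-1).\tag{5}$$

*The fillers.* A filler that is fresh at time $\tau$ has cost $u$ if a heavy block is due at $\tau$, and cost 1 otherwise.

By (3), all lifetimes are at most $Z^5$, and those of the engine and the pump are less than $\Delta$. In all three ladders, a block $(j,r)$ with $r>L_j$ enters at the end of the scheduled service of $(j,r-L_j)$, which has the same size. The blocks with $r\le L_j$ enter as follows:

- those of the battery during the prelude;
- those of the pump in $(0,\Delta]$, the last one exactly at $\Delta$;
- those of the engine in $((m-1)\Delta,m\Delta)$.

**LEMMA 6.1.** *The input is well defined, and $C_{\rm MAP}\ge M\Gamma$.*

*Proof.* We show by induction on time that every entry time is the end of a service, and that the entering blocks fit. We show at the same time that MAP serves each block at its due time, except for the pump blocks with $r>Q_P$ and the battery blocks due after the last cycle. Together with Lemma 5.2(b), the induction hypothesis ensures that no item arrives while its color is being served, and that buffered blocks have distinct colors.

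By Fact 5.1, a heavy block has score less than $\theta-kW=-ku$ before its due time. At its due time, its score exceeds $-ku$. Pump blocks and fillers always have score at least $-ku$, and by (4) the buffer always contains one of them. So no heavy block is served early. We now consider the four kinds of periods.

*Part 1: the prelude, $[0,\Delta)$, and $[(m-1)\Delta,m\Delta)$.* No block is due. The buffer contains a filler of cost 1, whose score is at least $-k$. By Fact 5.1 and (5), any buffered pump block has score less than $\theta_P-ku\le-k$. So MAP serves a filler at every integer time.

The entering blocks fit, because the battery and the pump have total volume $k$, and the battery and the engine have total volume less than $k$. Room for a filler remains, except at time $\Delta$.

*Part 2: $[\Delta,(m-2)\Delta)$.* The buffer consists exactly of battery and pump blocks, and one pump block is due at each decision. By Fact 5.1, its penalty is at least $\theta_P-Z^5$, and the other pump blocks have penalty below this value. MAP serves it, and its successor takes its place.

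*Part 3: $[(m-2)\Delta,(m-1)\Delta)$.* No block enters, and MAP serves pump blocks and fillers of cost 1. By Fact 5.1 and (5), a pump block that has waited twice its lifetime has penalty more than $ku$, so it beats a fresh filler. After the first $2\ell_1$ time units, therefore, MAP does not serve two fillers in a row while a pump block remains.

There are at most $2Z^2$ pump blocks, so they are all gone within $O(muZ^2)<\Delta$ time units. From then on MAP serves a filler at every integer time. In particular, a service ends at time $(m-1)\Delta$.

*Part 4: $[m\Delta,\Gamma)$.* By (4), a filler is always present. At the start of a frame it is fresh and has cost $u$, so its score is exactly $-ku$. MAP therefore serves the due heavy block, whose space goes to its successor or, if there is none, to the filler. After $W$ time units no heavy block is due, so MAP serves the filler. This completes the frame. The filler that is fresh at the end of the last frame has cost 1, as Part 1 requires.

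Thus the clock runs through all $M$ cycles. ∎

**LEMMA 6.2.** $C_{\rm OPT}\le13M\Delta$.

*Proof.* Regard the filler items that arrive during one service as a piece. Give each filler piece its own color, of the same cost. This cannot decrease the optimum, and now filler pieces are never open.

By Lemma 5.2(c), the battery always has fewer than $S_B$ open items. The pumps and engines occupy disjoint stretches of the input, so at most one of them has open items at any point. A pump has fewer than $k-S_B$ open items. An engine has at most $S_E+k/(4x^2-1)$, which is less than $k-S_B$ by (4). Hence Lemma 5.1 applies, and it remains to add up the costs of the colors.

By Lemma 5.2(a), the colors of an engine cost at most $(Q+3Z^2)W\le2\Delta$. Those of a pump cost at most $(Q_P+3Z^2)u\le2\Delta$. Those of the battery cost at most $(MQ+3Z^4)W\le2M\Delta$.

In one cycle, Parts 1 and 3 create at most $3\Delta$ filler pieces. All have cost 1, except for one of cost $u$. Part 2 creates none. Part 4 creates at most $2xmQ$ pieces, of total cost at most $2xmQu\le2\Delta$. So the fillers of a cycle cost at most $6\Delta$.

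Finally, the fillers of the prelude cost $1+(4m)^{m-1}\Gamma\le M\Delta$. The total is at most $(2+2+2+6+1)M\Delta$. ∎

**THEOREM 6.1.** *The competitive ratio of MAP is $\Omega\left(\frac{\log k}{\log\log\log k}\right)$, even with three distinct costs, all in $[1,\log k\cdot\log\log k]$.*

*Proof.* By Lemmas 6.1 and 6.2, $C_{\rm MAP}/C_{\rm OPT}\ge(x+1)m/13$. As $M$ is arbitrarily large, an additive constant in the definition of competitiveness makes no difference. ∎

## 7 The Lower Bound for Uniform Costs

Let all costs be 1, so MAP serves a color with maximum penalty. There are no cheap fillers with which to load a ladder. Instead, we let MAP settle into a periodic pattern and then slowly deform the pattern into a ladder.

Define $\theta$ by
$$\frac m{m+1}\,\theta+\frac\theta{m-1/2}=k.$$
Put $K=mZ$, $\ n=\left\lfloor\frac\theta{(m+1)Z-1}\right\rfloor+1$, and $n_0=k-Kn$. Then $n_0=\frac\theta{m-1/2}\pm O(k/Z)$.

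In the first stage, the buffer starts with $K$ *small* blocks of size $n$ and one *large* block of size $n_0$, all of distinct colors. Each served block is replaced by a block of the same size and a new color.

**LEMMA 7.1.** *In the first stage, MAP eventually serves exactly $m$ small blocks between any two consecutive large blocks.*

*Proof.* Small blocks are served oldest first, and two large blocks are never served in a row. Once the initial small blocks are gone, let $a$ be the age of the oldest small block at a decision. Exactly $K-1$ of the last $a$ services were small, so $K-1\le a\le2K$.

Call the age of a large block at its service a *gap*. It equals the number of small services since the previous large one. A large block of age $g$ is served if $g>an/n_0$, and it is not served if $g<an/n_0$. Here
$$\frac{an}{n_0}=\left(m-\frac12\right)\frac a{(m+1)Z}\pm o(1).$$

From $a\ge K-1$ we get $an/n_0>m-2$, so eventually all gaps are at least $m-1$. Then eventually $a\le K+\frac K{m-1}+1$. This gives $an/n_0<m$, so eventually all gaps are at most $m$. Then eventually $a\ge(m+1)Z-3$. This gives $an/n_0>m-1$, so eventually all gaps equal $m$. ∎

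A *round* now consists of $m$ small services followed by one large service, and small blocks have lifetime $(m+1)Z-1$. Wait until this pattern has held for $Z$ rounds, and number the subsequent rounds from 1. Write $(j,r)$ for the small block due at the $j$th service of round $r$. The blocks with $r\le Z$ are already in the buffer.

In the second stage, the large block acts as the filler of Section 5. Put $L_j=Z(4m)^{m-j}\le Z^2$ and
$$a_j(r)=\min\{L_j,\ Z+\lfloor r/Z^3\rfloor\}.$$
For $r>Z$, block $(j,r)$ enters at the end of round $r-a_j(r)$. Its lifetime is thus $\ell=(a_j(r)-1)(m+1)+j-1$, and we give it size $\lfloor\theta/\ell\rfloor+1$.

The blocks with $r\le Z^5$ have distinct new colors. The blocks with $r>Z^5$ have $a_j(r)=L_j$, and we color them as an $(m,4m,Z)$-ladder whose round numbers are shifted by $Z^5$. The input ends after round $Z^5+Q$, where $Q$ is now arbitrary.

**LEMMA 7.2.** *In every round $r$ of the second stage, MAP serves $(1,r),\dots,(m,r)$ and then the filler.*

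*Proof.* We use induction on time. As in Lemma 6.1, buffered blocks have distinct colors, and no item arrives while its color is being served.

At a decision in round $q$, every buffered block $(j,r)$ has $q\le r\le q+Z^2$, so $a_j(r)\in\{a_j(q),a_j(q)+1\}$. Hence class $j$ has $a_j(q)\pm O(1)$ buffered blocks, each of size $(1\pm O(1/Z))\frac\theta{(m+1)a_j(q)}$. The small blocks therefore occupy $\frac m{m+1}\theta\pm O(k/Z)$ positions. In particular they fit, and the filler has size $\frac\theta{m-1/2}\pm O(k/Z)$.

The filler is fresh at the start of a round. After $g$ services its penalty is $(1\pm O(m/Z))\frac{g\theta}{m-1/2}$. This is below $\theta$ for $g<m$ and above $\theta$ for $g=m$. A small block has penalty above $\theta$ at its due time and, by Fact 5.1, below $\theta$ before it. So at each decision, the intended color is the only one with penalty above $\theta$. ∎

**THEOREM 7.1.** *With uniform costs, the competitive ratio of MAP is $\Omega\left(\frac{\log k}{\log\log k}\right)$.*

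*Proof.* By Lemma 7.2, $C_{\rm MAP}\ge(m+1)Q$. Only ladder blocks and filler pieces can be open. At most one filler color is open at any point, and it has at most $\frac\theta{m-1/2}+O(k/Z)$ items. By Lemma 5.2(c), the number of open items is at most
$$\left(1-\frac1{2m}\right)\frac m{m+1}\,\theta+\frac\theta{m-1/2}+O(k/Z)<k.$$
By Lemma 5.1, $C_{\rm OPT}$ is the number of colors. Each round creates one filler color. So by Lemma 5.2(a), the number of colors is at most $2Q$ plus a term independent of $Q$. Letting $Q$ grow shows that the ratio is at least $(m+1)/2$. ∎

## References

[1] A. Aboud. Correlation clustering with penalties and approximating the reordering buffer management problem. Master's thesis, Technion, 2008.

[2] A. Adamaszek, A. Czumaj, M. Englert, and H. Räcke. Almost tight bounds for reordering buffer management. In *Proc. STOC*, pages 607–616, 2011.

[3] N. Avigdor-Elgrabli, S. Im, B. Moseley, and Y. Rabani. On the randomized competitive ratio of reordering buffer management with non-uniform costs. In *Proc. ICALP*, 2015.

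[4] N. Avigdor-Elgrabli and Y. Rabani. An improved competitive algorithm for reordering buffer management. In *Proc. SODA*, 2010. Journal version in *ACM Transactions on Algorithms*, 2015.

[5] N. Avigdor-Elgrabli and Y. Rabani. An optimal randomized online algorithm for reordering buffer management. In *Proc. FOCS*, 2013. arXiv:1303.3386.

[6] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. In *Proc. STOC*, 1987.

[7] M. Englert, H. Röglin, and M. Westermann. Evaluation of online strategies for reordering buffers. In *Proc. WEA*, LNCS 4007, 2006.

[8] M. Englert and M. Westermann. Reordering buffer management for non-uniform cost models. In *Proc. ICALP*, pages 627–638, 2005.

[9] H. Räcke, C. Sohler, and M. Westermann. Online scheduling for sorting buffers. In *Proc. ESA*, pages 820–832, 2002.
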